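# Fundamental Limits of Adaptive and Robust Anti-Windup for Stable Plants Under Magnitude and Rate Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actuator magnitude and rate limits keep a control system from reproducing its unconstrained response, and plant uncertainty can make the loss larger. This paper studies how small the loss can be made by any deterministic causal controller, adaptive or not. The plants are open loop stable, of unrestricted order, and known through frequency response templates. The unconstrained response is that of a given robustly stabilizing linear controller. The loss is the worst-case $L_2$ gain from the actuator demand above a threshold to the output error. A frequency-wise formula is shown to bound this gain from below for every positive threshold. For single-input plants, and for multi-input plants with unstructured norm-bounded uncertainty, the formula is the exact optimal gain in the limit of a small threshold, and fixed linear filters around one saturation approach it. For single-input plants, a finite gain is achievable if and only if, at each frequency, the phase of the return difference varies by less than $180^\circ$ over the template.

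## I. Introduction

Flight control laws are designed for an uncertain aircraft and then flown through actuators of limited travel and speed. When a limit is reached the response departs from the designed one, and the departure can grow into a sustained oscillation. A designer needs to know how closely the designed response can be recovered, and whether adaptation recovers more of it than a fixed compensator does.

Adaptive control with magnitude limits was developed in [1], [2]. Gaudio, Annaswamy, Bolender and Lavretsky [3] added hard rate limits and output feedback. They bound the tracking error by the control deficiency, which is itself a closed-loop signal, and observe in simulation that the unconstrained response is approximately recovered. References [4], [5] are later adaptive designs for constrained actuators. Each of these works analyzes a particular controller.

Recovery in the $L_2$ sense was formulated in [6], related to the gain from the excess of the unconstrained input in [7], and extended to magnitude and rate limits in [8]. Reference [9] shows that internal model control is optimally robust against unstructured additive uncertainty, and [10], [11] give sufficient conditions for other uncertainty models. The closest negative result is that of Galeani and Teel [12], who show that preserving the unconstrained response can conflict with robust stability even for stable plants. Converse passivity and small-gain theorems such as [13] range over a class of operators in the loop, and do not cover a nonlinear element chosen by the designer. To our knowledge, neither the best robust recovery gain over all controllers nor an exact condition for its finiteness has been found.

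This paper addresses both questions for stable plants described by frequency response templates, with a linear baseline controller defining the response to be recovered. There are three results.

1. No deterministic causal controller has a gain below an explicit number $\Gamma$, computed from convex combinations of template points (Theorem 1).
2. For one input, or for unstructured norm-bounded uncertainty, fixed linear filters around one saturation approach $\Gamma$ as the threshold that defines excess demand tends to zero (Theorem 2). In that limit adaptation cannot improve the worst-case gain.
3. For one input, a finite gain exists exactly when the critical point avoids the *convex hull* of each loop template. The limiter of [3] with linear filters then achieves one (Theorem 3).

The main contribution is the lower bound. It combines the dual Youla parameterization [14] with the principle, due to Salem and Zygmund [15], that random coefficients flatten a trigonometric sum. The upper bounds use classical sector and multiplier arguments [7], [16]. The $180^\circ$ condition is familiar from robust strictly positive real (SPR) design [17], where it characterizes the existence of a linear filter. Here it is shown to be necessary for every controller in the class above.

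Section II collects preliminaries and Section III formulates the problem. The controllers are designed in Section IV, and the theorems are given in Section V. Section VI contains examples and Section VII concludes. The construction behind the lower bound is in the Appendix.

## II. Preliminaries

$\mathcal{RH}_\infty$ denotes the stable proper real-rational matrices. A *unit* is a square element whose inverse is also in $\mathcal{RH}_\infty$. Transfer functions act causally from zero initial conditions, and $\|W\|_{\rm pk}$ is the induced $L_\infty$ norm. The Euclidean and spectral norms are written $|\cdot|$, the $L_2$ norm $\|\cdot\|$, and the $L_2[0,T]$ norm $\|\cdot\|_T$. The truncation of $f$ to $[0,T]$ is $f_T$, and its Laplace transform is $\hat f$. We write $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, $\mathbb D$ for the closed unit disk, and $\mathrm{sat}_c(u)=u\min\{1,c/|u|\}$.

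Two standard results are used.

**Lemma 1** (canonical factorization [18]). Let $X$ be square and real-rational, with no poles on $j\bar{\mathbb R}$, with $X+X^*\succ0$ there, and with $X(\infty)=I$. Then $X(s)=X_1(-s)^TX_2(s)$ for units $X_1,X_2$ equal to $I$ at infinity.

The normalized factors are unique, which is why they have real coefficients.

**Lemma 2** (S-lemma [19]). Let $\psi_0,\psi$ be Hermitian forms, with $\psi$ positive somewhere. If $\psi_0(\zeta)>0$ whenever $\zeta\ne0$ and $\psi(\zeta)\ge0$, then $\psi_0-\lambda\psi\succ0$ for some $\lambda\ge0$.

## III. Problem Formulation

Consider plants with $m$ inputs and any number of outputs,

$$y=Pu_p+d,\qquad P=P_0\Delta. \tag{1}$$

The nominal plant $P_0\in\mathcal{RH}_\infty$ is known and strictly proper, and $\Delta$ is unknown. The output $y$ and a command $r$ are measured, while the disturbance $d$ is not. Both $r$ and $d$ are piecewise continuous. The plant class is

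$$\mathbf P=\{P_0\Delta:\ \Delta\in\mathcal{RH}_\infty^{m\times m},\ \Delta(j\omega)\in\mathcal T_\omega\ \text{for all }\omega\in\bar{\mathbb R}\}.$$

A strictly proper real-rational baseline controller $K$, which includes the actuator lag and may include integral action, defines the *unconstrained response* of the true plant:

$$u_p^\circ=K(r-y^\circ),\qquad y^\circ=Pu_p^\circ+d. \tag{2}$$

### A. Magnitude and Rate Limits

As in [3], $u_p$ and $\dot u_p$ are confined to ellipsoids centered at the origin. Scale the input so that the magnitude limit is $|u_p|\le1$. Let $R$ and $\bar R$ be the smallest and largest semi-axes of the rate ellipsoid. Magnitude and rate are combined in the *load*

$$v=u_p+\frac2R\dot u_p,\qquad u_p=Hv,\qquad H(s)=\frac{R}{2s+R}. \tag{3}$$

If $|v|\le1$ at all times, then $|u_p|\le1$ and $|\dot u_p|=\frac R2|v-u_p|\le R$, so both limits hold. Conversely, the limits imply $|v|\le v_{\max}:=1+2\bar R/R$.

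### B. Error Model

Take a left coprime factorization $K/H=V^{-1}U$ over $\mathcal{RH}_\infty$ with $V(\infty)=I$, and put

$$G=HUP_0,\qquad D=V+G\Delta,\qquad S=D^{-1},\qquad N=HP_0\Delta S. \tag{4}$$

Thus $D=V(I+KP)$ is the return difference up to a known factor. Write $D_0,S_0$ for the case $\Delta=I$. At a fixed frequency, (4) also defines matrices $D,S,N$ for each point $\Delta\in\mathcal T_\omega$.

The following assumptions hold throughout.

**Assumption 1.** There is a bounded open set $\mathcal O\subset\bar{\mathbb R}\times\mathbb C^{m\times m}$ whose sections $\mathcal O_\omega$ are connected and contain $I$, with $\mathcal O_{-\omega}$ the complex conjugate of $\mathcal O_\omega$. The template $\mathcal T_\omega$ is the closure of $\mathcal O_\omega$ and is continuous in $\omega$ in the Hausdorff metric.

**Assumption 2.** $D$ is a unit for every plant in $\mathbf P$, and the matrix $D$ is invertible at every point of every template.

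**Assumption 3.** $\det(KP_0)$ is not identically zero.

Assumption 1 admits the usual gain and phase templates, which need not be convex. Assumption 2 says that the baseline is robustly stabilizing in the absence of limits. Assumption 3 says that it uses all input directions.

Let $v^\circ$ be the load of $u_p^\circ$, and define the measurable residual $e=U(r-y)-Vv$. By (1), $e=U(r-d)-Dv$, and by (2), $U(r-d)=Dv^\circ$. Therefore, for any input,

$$v^\circ-v=Se,\qquad y^\circ-y=Ne. \tag{5}$$

### C. Recovery Gain

**Definition 1.** A *controller* is a deterministic causal map from $(r,y)$ to a Lipschitz input $u_p$ that starts at zero and obeys both limits. It is required to be well posed: its loop with (1) has a solution on $[0,\infty)$ for all $r,d$ and every strictly proper real-rational $P$, stable or not.

A controller may be nonlinear, time-varying, discontinuous, or infinite-dimensional. In particular, it may estimate parameters, switch, and probe.

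For a threshold $\rho\in(0,1]$, define the *excess demand* $\chi_\rho=\max\{|v^\circ|-\rho,0\}$. Unlike the control deficiency, this signal does not depend on the controller. The objective is

$$\|y-y^\circ\|_T\le\gamma\|\chi_\rho\|_T+\beta \tag{6}$$

for all $r,d,T$ and all closed-loop solutions.

**Definition 2.** The *optimal recovery gain* $\gamma^*(\rho)$ is the infimum of those $\gamma\ge0$ for which one controller and one constant $\beta$ satisfy (6) on all of $\mathbf P$.

The function $\gamma^*$ is nondecreasing. By scaling, letting $\rho\to0$ is the same as fixing the threshold and enlarging both actuator limits in proportion.

**Definition 3.** $\Gamma(\omega)\in[0,\infty]$ is the least constant such that

$$\sum_ip_i|N_ie|^2\le\Gamma(\omega)^2\Big|\sum_ip_iS_ie\Big|^2 \tag{7}$$

for all $e\in\mathbb C^m$, all finite collections $\Delta_i\in\mathcal T_\omega$, and all probability vectors $(p_i)$. Here $S_i,N_i$ are given by (4). The value is $\infty$ if no finite constant works. Put $\Gamma=\sup_\omega\Gamma(\omega)$.

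A single template point in (7) gives the open loop gain $|HP(j\omega)|$. Mixtures can give more, because the sensitivities on the right can cancel.

## IV. Control Design

### A. Control Architecture

Let $W_1,W_2$ be units equal to $I$ at infinity, and let $c=1/\|W_1^{-1}\|_{\rm pk}$. The first controller is

$$u=(W_1-W_2V)v+W_2U(r-y),\qquad v=W_1^{-1}\mathrm{sat}_c(u),\qquad u_p=Hv. \tag{8}$$

It gives $|v|\le1$, so both limits hold.

For $m=1$ we also use the limiter of [3], with a time constant $0<\tau\le2/R$:

$$\begin{aligned}
\dot u_p&=\mathrm{sat}_R\big((\mathrm{sat}_1(u)-u_p)/\tau\big),\\
u&=[(\tau s+1)H-WV]\,v+WU(r-y),\qquad W=\frac{\tau R}{2}\frac{W_2}{W_1}.
\end{aligned} \tag{9}$$

In both controllers the filter from $v$ to $u$ is strictly proper. The closed loops are therefore globally Lipschitz differential equations and are well posed.

### B. The Design of $W_1$ and $W_2$

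The templates are called *norm-bounded* if $\mathcal T_\omega=\{I+E_1\Theta E_2:|\Theta|\le1\}$, where $E_1,E_2$ are invertible and may depend on $\omega$.

**Lemma 3.** Let $m=1$, or let the templates be norm-bounded. If $\gamma>\Gamma(\omega)$, there is $Z\in\mathbb C^{m\times m}$ such that

$$Z^*S+S^*Z-Z^*Z\succ\gamma^{-2}N^*N\qquad\text{for all }\Delta\in\mathcal T_\omega. \tag{10}$$

*Proof. Case 1: $m=1$.* Let $\mathcal C\subset\mathbb C\times\mathbb R$ be the convex hull of the points $(S,|N|^2)$. It is compact. It does not contain $(0,0)$, because $N=0$ forces $G\Delta=0$ and hence $S=1/V$. By (7), the function $|a|^2-\gamma^{-2}x$ is therefore positive for $(a,x)\in\mathcal C$. Let $(Z,x_0)$ minimize it. First-order optimality gives, throughout $\mathcal C$,

$$2\,\mathrm{Re}(\bar Za)-|Z|^2-\gamma^{-2}x\ \ge\ |Z|^2-\gamma^{-2}x_0>0.$$

*Case 2: norm-bounded templates.* For $\zeta=(a,w)\in\mathbb C^{2m}$ define

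$$\psi(\zeta)=|E_2a|^2-|E_1^{-1}w|^2,\qquad e(\zeta)=D_0a+Gw,\qquad h(\zeta)=HP_0(a+w).$$

Then $\psi(\zeta)\ge0$ exactly when $w=(\Delta-I)a$ for some $\Delta\in\mathcal T_\omega$. In that case $a=Se(\zeta)$ and $h(\zeta)=Ne(\zeta)$. Hence $\psi$ is negative definite on $\mathcal N=\{\zeta:e(\zeta)=0\}$. Let $\lambda_0$ be the maximum of $|h|^2$ over $\{\zeta\in\mathcal N:\psi(\zeta)=-1\}$, attained at $\zeta_0$.

Take $\zeta\ne0$ with $\psi(\zeta)\ge0$, so that $a\neq0$. The real quadratic $x\mapsto\psi(\zeta+x\zeta_0)$ has roots $x_-\le0\le x_+$ with product $-\psi(\zeta)$. The mean-zero distribution on these roots has second moment $\psi(\zeta)$. Both points $\zeta+x_\pm\zeta_0$ come from template points and have the same value of $e$. Thus (7) gives

$$|h(\zeta)|^2+\lambda_0\psi(\zeta)\le\Gamma(\omega)^2|a|^2<\gamma^2|a|^2.$$

By Lemma 2, followed by a small increase of the multiplier, there is $\lambda>\lambda_0$ such that

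$$|a|^2+\Psi\succ0,\qquad\text{where }\Psi=-\gamma^{-2}(|h|^2+\lambda\psi). \tag{11}$$

Since $\lambda>\lambda_0$, the form $\Psi$ is positive definite on $\mathcal N$.

For $e\in\mathbb C^m$, let $\zeta_e$ minimize $|a|^2+\Psi$ on the affine set $e(\zeta)=e$. This point depends linearly on $e$. Define $Ze$ to be its $a$-component. On the same affine set, the function

$$2\,\mathrm{Re}\,(Ze)^*a-|Ze|^2+\Psi=|a|^2+\Psi-|a-Ze|^2$$

is convex, by its left side, and stationary at $\zeta_e$, by its right side. It is therefore minimized at $\zeta_e$, where it is positive if $e\ne0$. Finally, $\Psi\le-\gamma^{-2}|h|^2$ wherever $\psi\ge0$, and (10) follows. ∎

**Lemma 4.** Let $m=1$, or let the templates be norm-bounded. If $\gamma>\Gamma$, there are units $W_1,W_2$, equal to $I$ at infinity, such that $Z=W_1(j\omega)^*W_2(j\omega)$ satisfies (10) for every $\omega\in\bar{\mathbb R}$.

*Proof.* At each frequency the solutions of (10) form a nonempty convex set. By Assumption 1, a solution remains a solution at nearby frequencies. At infinity $S=I$ and $N=0$, so $Z=I$ is a solution. A partition of unity gives a continuous solution $Z(\omega)$ with $Z(\infty)=I$. Averaging it with $\overline{Z(-\omega)}$ makes it conjugate symmetric.

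By compactness, (10) survives small uniform perturbations. Approximate $Z$ by a Laurent polynomial in $(1-s)/(1+s)$ with real coefficients, and adjust the constant term so that $Z(\infty)=I$.

For $\Delta=I$, (10) gives $Z^*S_0+S_0^*Z\succ0$. By congruence, $ZD_0$ has positive definite Hermitian part. Apply Lemma 1 to $X=ZD_0$, and take $W_1=X_1$ and $W_2=X_2S_0$. ∎

## V. Performance Analysis

### A. A Lower Bound for All Controllers

The following proposition is proved in the Appendix.

**Proposition 1.** Fix $\omega_0\in(0,\infty)$ with $\det G(j\omega_0)\ne0$, and invertible matrices $\Delta_1,\dots,\Delta_l\in\mathcal O_{\omega_0}$. There is a constant $C\ge1$ with the following property. Let $(p_i)$ be any probability vector for which $M=\sum_ip_iS_i$ is invertible, and let $\Gamma_0^2$ be the largest eigenvalue of

$$\Sigma=M^{-*}\Big(\sum_ip_iN_i^*N_i\Big)M^{-1}.$$

Suppose that $\gamma\ge0$, $\rho\in(0,1]$, $\alpha,\theta>0$ and an integer $n\geq1$ satisfy

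$$\gamma\Big(\alpha+C\theta\exp\Big[-\frac{\rho^2}{(C\theta)^2}\Big]\Big)<\min\Big\{\frac\theta C,\ \Gamma_0\Big(\alpha-\frac C{\sqrt n}\Big)\Big\}. \tag{12}$$

Then for every $\beta\ge0$ there is a finite set of plants in $\mathbf P$, of order at most $Cn$, on which no controller satisfies (6). For each of these plants $\Delta$ is a unit with $\Delta(\infty)=I$. The violation occurs with $r=0$ and a disturbance that enters at the plant input.

The idea is to give a random plant many narrow resonances, each of which visits an independently chosen template point. A suitable disturbance makes every realization look to the controller like one averaged plant. A train of tall, brief pulses then overloads the actuator. The difference between a realization and the average spreads the pulses into a small signal, which contributes almost nothing to the excess demand.

**Theorem 1.** Under Assumptions 1–3, let $\rho\in(0,1]$, $0\le\gamma<\Gamma$ and $\beta\ge0$. There is a finite subset of $\mathbf P$ on which no controller satisfies (6). In particular,

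$$\gamma^*(\rho)\ge\Gamma\qquad\text{for every }\rho\in(0,1].$$

*Proof.* Since $\gamma<\Gamma$, there are $\omega$, $e$, template points $\Delta_i$ and weights $p_i>0$ with

$$\sum_ip_i|N_ie|^2>\gamma^2|Me|^2.$$

The frequency is finite, because $N=0$ at infinity, and by symmetry it can be taken nonnegative. The strict inequality survives small perturbations. By Assumptions 1 and 3, we may move to a frequency $\omega_0>0$ with $\det G(j\omega_0)\ne0$ and to invertible points $\Delta_i\in\mathcal O_{\omega_0}$. The map $\Delta_1\mapsto S_1$ is then open, so we may also make $M$ invertible. These data have $\Gamma_0>\gamma$.

Set $\theta=C\Gamma_0\alpha$. As $\alpha\to0$, the left side of (12) divided by $\alpha$ tends to $\gamma$. Fix $\alpha$ so that this side is less than $\Gamma_0\alpha$. Then (12) holds for large $n$, and Proposition 1 applies. ∎

### B. The Optimal Gain

**Theorem 2.** Under Assumptions 1–3, let $m=1$ or let the templates be norm-bounded. For $\gamma>\Gamma$, the controller (8) with the filters of Lemma 4 satisfies (6) on $\mathbf P$, with $\beta=0$ and $\rho=c/\|W_1\|_{\rm pk}$. Consequently,

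$$\lim_{\rho\to0^+}\gamma^*(\rho)=\Gamma.$$

*Proof.* Let $q=u-\mathrm{sat}_c(u)$. By (8), $q=W_2e$ and $q^TW_1v=c|q|$. Write $v^\circ=v_1+v_2$ with $v_1=\mathrm{sat}_\rho(v^\circ)$. Then $|v_2|=\chi_\rho$ and $|W_1v_1|\le c$. By (5), at each time,

$$q^TW_1Se=q^TW_1(v_1+v_2)-c|q|\le q^TW_1v_2. \tag{13}$$

The signal $e'=W_2^{-1}q_T$ lies in $L_2$ and agrees with $e$ on $[0,T]$. Integrate (13) over $[0,T]$, and regard $Z=W_1^*W_2$ as a Fourier multiplier on $L_2(\mathbb R)$. By causality,

$$2\langle Ze',Se'\rangle\le2\langle Ze',(v_2)_T\rangle\le\|Ze'\|^2+\|\chi_\rho\|_T^2.$$

By (10), $\|Ne'\|\le\gamma\|\chi_\rho\|_T$. Since $y^\circ-y=Ne'$ on $[0,T]$, this proves (6). The limit follows from Theorem 1 and the monotonicity of $\gamma^*$. ∎

### C. The $180^\circ$ Condition

**Theorem 3.** Under Assumptions 1–3 with $m=1$, the following are equivalent.

1. $\gamma^*(\rho)<\infty$ for some $\rho\in(0,1]$.
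2. For every $\omega$, the convex hull of $\{V(j\omega)+G(j\omega)\Delta:\Delta\in\mathcal T_\omega\}$ does not contain $0$.
3. For suitable units $W_1,W_2$, the controller (9) satisfies (6) on $\mathbf P$ with $\rho=1$, $\beta=0$ and a finite $\gamma$.

If $0$ is an interior point of this convex hull at some frequency, there is $c_0>0$ such that, for all large $n$ and all $\rho\in(0,1]$, any controller satisfying (6) on the plants in $\mathbf P$ of order at most $n$ has

$$\gamma\ge c_0\,\rho\sqrt{n/\ln n}, \tag{14}$$

whatever the value of $\beta$.

Condition 2 says that the return differences lie in an open half-plane bounded by a line through the origin, that is, their phase varies by less than $180^\circ$. Away from the poles of $K$, it says that $-1$ lies outside the convex hull of the template of $KP$.

*Proof. Step 1: Condition 2 is equivalent to $\Gamma<\infty$.* Since $S=\bar D/|D|^2$, reweighting shows that $0$ is a convex combination of values of $D$ exactly when it is a convex combination of values of $S$. If this never occurs, Carathéodory's theorem and compactness bound $|\sum_ip_iS_i|$ away from zero, uniformly in $\omega$. As $N$ is bounded, $\Gamma<\infty$. If instead $\sum_ip_iS_i=0$, then $\sum_ip_i|N_i|^2>0$, because $N_i=0$ forces $S_i=1/V$. Hence $\Gamma=\infty$.

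Theorem 1 now shows that Condition 1 implies Condition 2. Clearly Condition 3 implies Condition 1.

*Step 2: Condition 2 implies Condition 3.* Take $W_1,W_2$ from Lemma 4. By (10), $\mathrm{Re}(\bar ZS)>|Z|^2/2$. It follows that $\mathrm{Re}(S/W)\ge\mu$ for some $\mu>0$, uniformly over all frequencies and template points.

In (9), $|u_p|\le1$, and $u_p+\tau\dot u_p$ is the projection of $u$ onto $[-1,1]\cap[u_p-\tau R,u_p+\tau R]$. The deficiency $q=u-u_p-\tau\dot u_p$ equals $We$. If $q>0$, then $\dot u_p=\min\{R,(1-u_p)/\tau\}$. Either value gives $v\ge1$ in (3), because $u_p\ge-1$ and $\tau R\le2$. The case $q<0$ is symmetric, so $qv\ge|q|$ always. This includes times when both saturations are active. By (5),

$$q\cdot(SW^{-1}q)=q(v^\circ-v)\le|q|\chi_1.$$

Integrating and applying Parseval's identity to $q_T$ gives $\mu\|q\|_T\le\|\chi_1\|_T$. Since $y^\circ-y=NW^{-1}q$ and $NW^{-1}$ is uniformly bounded, Condition 3 follows.

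*Step 3: The bound (14).* Choose finitely many template points whose values of $D$ contain $0$ in the interior of their convex hull. After a small perturbation they satisfy the hypotheses of Proposition 1, which fixes $C$. By Step 1, some weights give $M=0$. Moving these weights slightly toward a vertex makes $M$ nonzero and $\Gamma_0$ arbitrarily large, without changing $C$.

For $n\ge3$, take $\alpha=2C/\sqrt n$ and $\theta=\rho/(C\sqrt{\ln n})$. The left side of (12) is at most $3C\gamma/\sqrt n$. For large $\Gamma_0$ the right side equals $\rho/(C^2\sqrt{\ln n})$. Hence no $\gamma<\rho\sqrt{n/\ln n}/(3C^3)$ is achievable on the plants of order at most $Cn$. Rescaling $n$ gives (14). ∎

**Remark 1.** The plants in Theorem 1 are stable and have the same high-frequency gain and relative degree as $P_0$. They are minimum phase if $P_0$ is, and they form a finite list that the designer may know. The obstruction therefore arises within the classical structural assumptions of adaptive control. It does rely on an unmeasured disturbance, and the order of the plants depends on $\gamma$ and $\rho$.

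**Remark 2.** If the plant is known, the proof of Theorem 2 with $W_1=I$ and $W_2=S$ gives the gain $\|HP\|_\infty$ at $\rho=1$. If $\rho=0$ were allowed, the input $u_p\equiv0$ would give the same gain with no knowledge of the plant. Any excess of $\Gamma$ over the largest such gain is thus the cost of reproducing small signals on an unknown plant. Enlarging the actuator limits in proportion does not remove it.

**Remark 3.** With $\rho=1$, no excess is charged while $|u_p^\circ|+2|\dot u_p^\circ|/R\le1$. This covers every trim position up to full deflection, but at most half of the rate limit. The controller (9) still reproduces $y^\circ$ exactly if $|u_p^\circ+\tau\dot u_p^\circ|\le1$ and $|\dot u_p^\circ|\le R$ at all times, since the unique solution then has $q\equiv0$.

## VI. Flight Control Examples

### A. Uncertain Control Effectiveness

Let $m=1$ and $\mathcal T_\omega=\{\Delta:|\Delta-1|\le\delta\}$, and put $T_0=G/D_0=KP_0/(1+KP_0)$. Assumption 2 requires $\delta|T_0|<1$.

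Averaging (10) over a distribution gives (7) with $\gamma$ in place of $\Gamma(\omega)$. The proof of Lemma 3 therefore shows that $\Gamma(\omega)$ is the infimum of those $\gamma$ for which (11) holds with some $\lambda>\lambda_0$. Here $\psi=\delta^2|a|^2-|w|^2$ and $\lambda_0=|HP_0|^2|1-T_0|^2/(1-\delta^2|T_0|^2)$. Maximizing over $w$ and minimizing over $\lambda=x|HP_0|^2$ gives

$$\Gamma(\omega)^2=|HP_0|^2\Big(x\delta^2+\frac{x}{x-1}\Big),\qquad x=\max\Big\{1+\frac1\delta,\ \frac{|1-T_0|^2}{1-\delta^2|T_0|^2}\Big\}.$$

When the first entry is the larger, $\Gamma(\omega)=(1+\delta)|HP_0|$, the worst known-plant value. Otherwise uncertainty has a cost. For fixed $T_0\ne0,1$, $\Gamma(\omega)$ grows like $(1-\delta^2|T_0|^2)^{-1/2}$ as the linear stability margin is used up.

### B. A Rate Damper with Infinite Gain Margin

Let $P_0=1/(s+1)$ and $K=4s/(s+1)^2$. Let $\mathcal T_\omega$ consist of gains in $[1/2,2]$ and phases in $[-\varphi(\omega),\varphi(\omega)]$. At $\omega_0=1/\sqrt3$ the nominal loop gain is $3/2$. Choose $\varphi$ even, positive and continuous on $\bar{\mathbb R}$, equal to $120^\circ$ at $\omega_0$, and small enough elsewhere that no loop template meets $(-\infty,-1]$.

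By the Nyquist criterion, every plant in the class is stabilized and remains so under any reduction of the loop gain. However, the return differences at $\omega_0$ include $5/2$ and $1+3e^{\pm j2\pi/3}$, whose convex hull has $0$ in its interior. By Theorem 3, no controller has a finite recovery gain on this class.

### C. Phase-Stabilized Structural Modes

Suppose that the loop template at some frequency is drawn to cover a structural mode of unknown frequency, peak gain up to $a$, and phase within $\pm\varphi$, where $\varphi<90^\circ$. It is then the union of the disks with diameters $[0,ae^{j\vartheta}]$, $|\vartheta|\le\varphi$.

None of these disks contains $-1$. The leftmost real point of their convex hull is $-a\sin^2(\varphi/2)$. A finite recovery gain on the template class therefore requires

$$a\sin^2(\varphi/2)<1.$$

For $\varphi=45^\circ$ this restricts the peak to about $16.7$ dB, whereas linear stability places no restriction on it.

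## VII. Conclusion

For stable plants described by frequency response templates, the number $\Gamma$ bounds from below the gain with which any deterministic causal controller can recover a linear baseline response under magnitude and rate limits. The bound is exact in the small-threshold limit for single-input and norm-bounded templates. For one input, a finite gain exists exactly under the $180^\circ$ condition, and a fixed compensator then provides one.

These results concern gains that are uniform over the class, and they do not exclude asymptotic recovery with a plant-dependent transient. The optimal gain at a fixed threshold, and the exact value for general multi-input templates, are not determined here.

## Appendix: Proof of Proposition 1

Throughout, $C$ denotes constants that depend only on the problem data, $\omega_0$ and the $\Delta_i$. The constant in the proposition is the largest of them. The quantities $n,(p_i),\alpha,\theta,\gamma,\rho,\beta$ are held fixed while a parameter $\epsilon$ tends to zero. Every $o(1)$ term is uniform over controllers and over the random choices below. Put $g=\det G$ and $g_0=g(j\omega_0)\ne0$.

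### A. The Plants

For a strictly proper $Q\in\mathcal{RH}_\infty^{m\times m}$, set

$$S=S_0(I-GQ),\qquad\Delta=I+QS^{-1}. \tag{15}$$

Then $(V+G\Delta)S=D_0S+GQ=I$, in agreement with (4). Moreover,

$$\Delta S=S+Q=S_0(I+VQ). \tag{16}$$

At $s=j\omega_0$, the map $\Delta\mapsto Q=(\Delta-I)D^{-1}$ is a homeomorphism from $\{\det D\ne0\}$ onto $\{\det(I-GQ)\ne0\}$, with inverse (15). Let $\Omega$ be the image of the invertible matrices in $\mathcal O_{\omega_0}$. Removing the zeros of a nonzero complex polynomial does not disconnect a domain. Hence $\Omega$ is open and connected. It contains $0$ and the images $Q_i$ of the $\Delta_i$.

There are $\sigma>0$ and matrix polynomials $f_i$ such that

$$f_i(\mathbb D)\subset\Omega,\qquad f_i(0)=0,\qquad f_i\big(1/(1+\sigma)\big)=Q_i. \tag{17}$$

To see this, use the Weierstrass theorem to join $0$ to each $Q_i$ by a polynomial path $[0,1]\to\Omega$. These polynomials map a thin open rectangle $B\supset[0,1]$ into $\Omega$. Take a Riemann map from the open unit disk onto $B$ that fixes $0$, rotated so that the preimage of $1$ is positive. After a slight contraction of its argument, it is analytic near $\mathbb D$, maps $\mathbb D$ into $B$, and sends some $x_1\in(0,1)$ to $1$. A Taylor polynomial of high degree, divided by its value at $x_1$, has the same properties. Composing it with the paths gives (17), with $1/(1+\sigma)=x_1$.

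For integers $|k|<n$, define

$$\omega_k=\omega_0+k\sqrt\epsilon,\qquad z_k=\sigma\epsilon+j\omega_k,\qquad\ell_k(s)=\frac{\epsilon}{s-j\omega_k+\epsilon}.$$

For each choice of indices $i_k\in\{1,\dots,l\}$, put

$$F_k(s)=g_0^{-1}f_{i_k}(\ell_k(s))+\overline{g_0^{-1}f_{i_k}(\ell_k(\bar s))},\qquad F=\sum_kF_k,\qquad Q=gF.$$

This $Q$ is real-rational, stable and strictly proper. Through (15) it defines a plant of order at most $Cn$, with $\Delta(\infty)=I$. These plants form the finite set.

We check that they belong to $\mathbf P$ for small $\epsilon$. On the closed right half-plane, $|\ell_k(s)|\le\min\{1,\epsilon/|s-j\omega_k|\}$. There are two possibilities.

- If $s$ is at distance at least $\sqrt\epsilon/2$ from all points $\pm j\omega_k$, then $Q(s)=o(1)$.
- Otherwise, up to conjugation, $s$ is within $\sqrt\epsilon/2$ of exactly one $j\omega_k$. Then $s=j\omega_0+o(1)$ and $Q(s)=f_{i_k}(\ell_k(s))+o(1)$. This is within $o(1)$ of the compact set $\bigcup_if_i(\mathbb D)\subset\Omega$.

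In both cases $I-GQ$ and $I+VQ$ have inverses bounded by $C$. They are therefore units, and so is $\Delta$ by (16). The same two cases and the openness of $\mathcal O$ give $\Delta(j\omega)\in\mathcal O_\omega$ for all $\omega$. Since $\ell_k(z_k)=1/(1+\sigma)$, they also give

$$S(z_k)=S_{i_k}+o(1),\qquad N(z_k)=N_{i_k}+o(1). \tag{18}$$

### B. One Trajectory for All the Plants

Draw the indices $i_k$ independently with law $(p_i)$. Let $F_a=\mathbb EF$, and let $S_a,\Delta_a$ be given by (15) with $Q=gF_a$. Then $S_a=\mathbb ES$, so $S_a(z_k)=M+o(1)$. The averaged plant $P_0\Delta_a$ is strictly proper, but it need not be stable.

Let $\eta$ be a unit eigenvector of $\Sigma$ for the eigenvalue $\Gamma_0^2$. Define the pulse train

$$\phi(t)=\kappa\,\mathrm{Re}\sum_ka_k\eta\,e^{-\bar z_kt},\qquad a_k=1-\frac{|k|}n,\qquad\kappa^2=\frac{4\sigma}{\sum_ka_k^2}\le\frac{6\sigma}n.$$

The functions $\sqrt{2\sigma\epsilon}\,e^{-z_kt}$ and their conjugates have Gram matrix $I+o(1)$ in $L_2[0,\infty)$. Also, the Fejér kernel $\sum_ka_ke^{jk\sqrt\epsilon t}$ is nonnegative, and $|\phi(t)|$ is at most $\kappa e^{-\sigma\epsilon t}$ times this kernel. These two facts give

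$$\epsilon\|\phi\|^2=1+o(1),\qquad\epsilon\int_0^\infty|\phi|\,dt\le\frac\kappa\sigma+o(1). \tag{19}$$

Let $\phi_0$ be defined like $\phi$, with $\alpha\eta/g_0$ in place of $\eta$, and put $b=g\phi_0$. The spectrum of $\phi_0$ concentrates at $\pm\omega_0$, and $g$ is bounded and continuous on the imaginary axis. Parseval's identity therefore gives

$$\sqrt\epsilon\,\|b-\alpha\phi\|=o(1). \tag{20}$$

Suppose that a controller satisfies (6) on the finite set. Run it with $r=0$, the plant $P_0\Delta_a$, and the disturbance

$$d_a=-HP_0(\operatorname{adj}G)S_a^{-1}\phi_0.$$

Fix a solution $(u_p,y)$, with load $v$ and residual $e$. None of these signals is random. Since $Ud_a=-S_a^{-1}b$, the residual satisfies

$$S_ae=b-v. \tag{21}$$

For any realization $P=P_0\Delta$, the same pair $(u_p,y)$ is a closed-loop solution for the continuous disturbance $d=y-Pu_p$. This disturbance has the left factor $P_0$, and $\Delta$ is a unit, so it can be generated at the plant input. Put $\xi=ge$. By (5), (15) and (21), the unconstrained load of this realization is

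$$v^\circ=b+(S-S_a)e=b-S_0G(F-F_a)\xi. \tag{22}$$

Let $T$ be the first time at which $\sqrt\epsilon\,\|\xi\|_T=\theta$, and let $T=\infty$ if there is none. This time is not random either.

### C. The Excess Demand Is Small

On $[0,T]$, equation (22) reads $v^\circ=b-\nu$, where

$$\nu=\sum_kX_k,\qquad X_k=S_0G(F_k-\mathbb EF_k)\xi_T.$$

At each time, the $X_k(t)$ are independent and have mean zero.

Write $f_i(x)=\sum_{h=1}^LA_{ih}x^h$ and $\xi_{ih}=g_0^{-1}S_0GA_{ih}\xi_T$. These signals do not depend on $k$, and $\epsilon\|\xi_{ih}\|^2\le C\theta^2$. Since $S_0GF_k\xi_T=2\,\mathrm{Re}\sum_h\ell_k^h\xi_{i_kh}$, there is a deterministic bound

$$|X_k(t)|^2\le B_k(t):=C\sum_{i,h}\big|(\ell_k^h\xi_{ih})(t)\big|^2.$$

The impulse response of $\ell_k^h$ is $\epsilon^ht^{h-1}e^{-\epsilon t+j\omega_kt}/(h-1)!$. For fixed $h$, these functions have squared norms at most $\epsilon/2$ and pairwise inner products $O(\epsilon^{h+1/2})$. Their Gram matrix therefore has norm at most $\epsilon$ for small $\epsilon$, which gives

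$$\sum_k\big|(\ell_k^h\xi_{ih})(t)\big|^2\le\epsilon\|\xi_{ih}\|^2.$$

Also, $\sum_k|\ell_k(j\omega)|^{2h}\le2$ for all $\omega$ when $\epsilon$ is small. With $B(t)=\sum_kB_k(t)$, these two estimates and Parseval's identity yield

$$B(t)\le C\theta^2,\qquad\epsilon\int_0^\infty B(t)\,dt\le C\theta^2. \tag{23}$$

Where $B(t)=0$ we have $\nu(t)=0$. Elsewhere, Hoeffding's inequality in each coordinate gives $\Pr(|\nu(t)|>x)\le2m\exp[-x^2/(2mB(t))]$. Integrating this tail,

$$\mathbb E\max\{|\nu(t)|-\rho,0\}^2\le4m^2B(t)\exp\Big[-\frac{\rho^2}{2mB(t)}\Big].$$

On $[0,T]$ we have $\chi_\rho\le|b|+\max\{|\nu|-\rho,0\}$. Combining (19), (20), (23) and Minkowski's inequality gives

$$\big(\epsilon\,\mathbb E\|\chi_\rho\|_T^2\big)^{1/2}\le\alpha+C\theta\exp\Big[-\frac{\rho^2}{(C\theta)^2}\Big]+o(1).$$

Inequality (6) holds for every realization, and extends to $T=\infty$ by monotone convergence. Since $\sqrt\epsilon\,\beta=o(1)$,

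$$Y:=\big(\epsilon\,\mathbb E\|y^\circ-y\|_T^2\big)^{1/2}\le\gamma\Big(\alpha+C\theta\exp\Big[-\frac{\rho^2}{(C\theta)^2}\Big]\Big)+o(1). \tag{24}$$

### D. The Output Error Is Large

*Case 1: $T<\infty$.* By (5) and (16), $U(y^\circ-y)=GS_0(I+VQ)e$. Hence

$$\xi=(I+VQ)^{-1}D_0(\operatorname{adj}G)\,U(y^\circ-y).$$

This operator is stable and has norm at most $C$. Since $\sqrt\epsilon\,\|\xi\|_T=\theta$,

$$Y\ge\theta/C. \tag{25}$$

*Case 2: $T=\infty$.* Now $\xi\in L_2$, the load $v$ is bounded, and $y^\circ-y\in L_2$ almost surely by (24). All three have Laplace transforms in the open right half-plane. From (21) and (5),

$$S_a\xi=g(b-v),\qquad g(y^\circ-y)=N\xi.$$

For small $\epsilon$, $g(z_k)\ne0$ and $S_a(z_k)$ is invertible. With the deterministic vectors $x_k=\hat b(z_k)-\hat v(z_k)$, we obtain

$$\widehat{(y^\circ-y)}(z_k)=N(z_k)S_a(z_k)^{-1}x_k.$$

Each $N_i$ is injective, because $UN_i=G\Delta_iS_i$ is invertible at $j\omega_0$. Thus $\Sigma\succ0$, and (18) gives

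$$\mathbb E\big|\widehat{(y^\circ-y)}(z_k)\big|^2\ge(1-o(1))\,x_k^*\Sigma x_k\ge(1-o(1))\,\Gamma_0^2|\eta^*x_k|^2.$$

Apply Bessel's inequality to the nearly orthonormal exponentials of Part B. The signals are real, so $z_k$ and $\bar z_k$ contribute equally, and

$$Y^2\ge(1-o(1))\,\Gamma_0^2\cdot4\sigma\epsilon^2\sum_k|\eta^*x_k|^2.$$

Next, $\langle\phi,b-v\rangle=\kappa\,\mathrm{Re}\sum_ka_k\eta^*x_k$. The Cauchy–Schwarz inequality, (19), (20) and $|v|\le v_{\max}$ give

$$\Big(4\sigma\epsilon^2\sum_k|\eta^*x_k|^2\Big)^{1/2}\ge\epsilon\langle\phi,b-v\rangle\ge\alpha-\frac{v_{\max}\kappa}{\sigma}-o(1).$$

Since $\kappa\le\sqrt{6\sigma/n}$, it follows that

$$Y\ge\Gamma_0\Big(\alpha-\frac C{\sqrt n}\Big)-o(1). \tag{26}$$

One of (25) and (26) must hold. By (12), either contradicts (24) once $\epsilon$ is small enough, and the required $\epsilon$ does not depend on the controller. The finite set of Part A for such an $\epsilon$ proves the proposition. ∎
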